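# Feed-Forward Arbiter PUFs with Random Delays Can Be Pseudorandom under Low-Noise LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feed-forward loops were added to arbiter Physically Unclonable Functions (PUFs) to prevent modeling attacks. Many such designs have since been broken experimentally, and it has been claimed that the automaton-based PAC learning of arbiter PUFs extends to them. We prove that a suitably wired feed-forward arbiter PUF is secure, assuming that Learning Parity with Noise (LPN) is hard at noise rate $1/\sqrt k$, where $k$ is the security parameter. The device is a single chain of switches and arbiters with a public wiring, no stored key and no post-processing. We work in the additive delay model, with independent, identically distributed delays (e.g., Gaussian) and with arbiters of finite precision that may drive many stages. Except on an inverse-polynomial fraction of chips, the response is a pseudorandom function of all challenge bits but the first, which is ignored. On these chips the response is also unaffected by metastable arbiters. Hence no polynomial-time attack can model them, even with chosen challenges. The chain length is a polynomial of very large degree, so the result establishes possibility and is not a practical design.

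**Keywords:** Feed-Forward Arbiter PUF, PAC Learning, Pseudorandom Function, Learning Parity with Noise, Brownian Motion

## 1 Introduction

An arbiter PUF lets two signals race through a chain of switches. The challenge configures the switches, manufacturing variations determine the delays, and an arbiter reports which signal wins. The aim is to obtain unpredictable responses from the race alone, without storing a key or implementing a cipher.

The plain arbiter PUF misses this aim, because it is a linear threshold function of known features. Gassend et al. [11] therefore proposed *feed-forward* arbiters, which observe the race at intermediate points and configure later switches. Instances with few loops were modeled by evolution strategies [22], and further ones by neural networks [24]. Ganji, Tajik and Seifert [9] studied modeling attacks in the Probably Approximately Correct (PAC) framework. They represented an arbiter PUF with discretized delays by a small Deterministic Finite Automaton (DFA) and applied Angluin's algorithm [3]. They also claimed, with no restriction on the loops, that their approach breaks feed-forward PUFs [9, Sect. 5].

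Known security proofs leave the original aim open. They concern devices that pass physical randomness to digital cryptography [10, 14, 25], or they assume that another PUF is hard to model [20]. This raises a basic question. Can a chain of switches and arbiters be secure at all, given that its designer chooses only the wiring and has no control over the individual delays?

We show that it can. To our knowledge, this is the first proof from a standard assumption that a PUF made only of arbiter stages is pseudorandom. Our contributions are as follows.

**A wiring that turns random delays into random tables.** No prescribed cipher can be wired into the chain (Proposition 1). Instead, we divide the chain into rounds and use the fact that its delay difference behaves like a Brownian motion. A round in which this motion avoids zero does nothing. A round in which it hits zero applies a layer of nearly uniform secret lookup tables. Theorem 1 proves this unconditionally for all but an inverse-polynomial fraction of chips. The wiring uses arbiters that drive many stages.

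**Reliability with arbiters of finite precision.** Each lookup leaves a challenge-dependent trace in the delay difference, and the chain has no reset. We erase the trace by repeatedly folding the difference at zero. Only arbiters whose mistakes are harmless ever become metastable.

**Pseudorandomness under low-noise LPN.** The resulting cascade of tables is a pseudorandom function if LPN with noise rate $1/\sqrt k$ is hard (Theorem 2).

**The limit of the DFA approach.** Under the same assumption, the claim of [9] needs a restriction on the loops. For integer delays, the natural DFA has size exponential in the number of overlapping loops. Under an exponential hardness assumption, no learner avoids this dependence (Corollary 1).

## 2 Notation and preliminaries

We write $[k]=\{1,\dots,k\}$. Bits $0,1$ are identified with signs $+1,-1$, so XOR corresponds to multiplication.

### 2.1 Feed-Forward Arbiter PUFs

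Each of the $n$ stages has two direct and two crossed paths. All $4n$ path delays are drawn independently from a fixed distribution $\mathcal B$. We assume that $\mathcal B$ is not a point mass and that its moment generating function is finite near zero. This covers Gaussian delays and their discretizations.

Let $\Delta_i$ be the difference of the arrival times after stage $i$, and let $b_i\in\{\pm1\}$ be the select signal of that stage. The additive delay model is

$$\Delta_0=0,\qquad \Delta_i=b_i\Delta_{i-1}+d_i(b_i).\tag{1}$$

Here $d_i(+1)$ is the difference of the direct delays and $d_i(-1)$ that of the crossed delays. These $2n$ variables are independent, identically distributed and symmetric. We scale them to have variance one.

An arbiter after stage $i$ has a fixed precision $\gamma\ge0$. It outputs $\operatorname{sgn}\Delta_i$ if $|\Delta_i|>\gamma$. Otherwise it is *metastable* and settles on an arbitrary sign, which may differ between evaluations.

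A *wiring* drives each stage either by a challenge bit of its own or by an earlier arbiter. An arbiter may drive several stages, which all see the same value. The response is the output of the arbiter after stage $n$. The *overlap* $W$ is the maximum, over all positions in the chain, of the number of arbiters before that position that drive a stage after it. A *chip* is a wiring together with a choice of delays.

The first stage must be driven by a challenge bit, which we call $c[0]$. We call the remaining challenge bits $c=c[1]\cdots c[k]$. A chip *reliably computes* $f:\{0,1\}^k\to\{0,1\}$ if its response is $f(c)$ for every $c$, both values of $c[0]$, and every behavior of the metastable arbiters.

### 2.2 Pseudorandomness and LPN

A random function on $\{0,1\}^k$ is *pseudorandom* if every polynomial-size oracle circuit has negligible advantage in distinguishing it from a uniformly random function. We use LPN in the low-noise regime of Alekhnovich [2].

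**LPN assumption.** Let $C\in\mathbb F_2^{15k\times6k}$ and $x\in\mathbb F_2^{6k}$ be uniform. Let $e$ have independent entries, each equal to $1$ with probability $1/\sqrt k$. Every polynomial-size circuit recovers $x$ from $(C,Cx+e)$ with only negligible probability.

Split $s\in\{0,1\}^{4k}$ into four-bit blocks $s^{(1)},\dots,s^{(k)}$. For tables $H=(H_1,\dots,H_k)$ with $H_j:\{0,1\}^4\to\{0,1\}^{8k}$, put

$$G_H(s)=\bigoplus_{j=1}^kH_j(s^{(j)}).$$

Denote the two halves of the output by $G_H^0(s)$ and $G_H^1(s)$. For uniform $H$, this is a generator based on regular syndrome decoding, cf. [5, 8, 18].

Let $i_1,\dots,i_R$ be a sequence in $[k]$ that contains every element of $[k]$. Its *cascade* is the following random function, a variant of the construction of Goldreich, Goldwasser and Micali [12]. Draw $H^1,\dots,H^R$ independently and uniformly, and set

$$s_0=0,\qquad s_r=G_{H^r}^{\,c[i_r]}(s_{r-1})\quad(1\le r\le R).$$

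The value at $c$ is the first bit of $s_R$.

### 2.3 Brownian Motion

Let $B$ be a standard Brownian motion with filtration $(\mathcal F_t)$. We use two classical facts [19], in which the subscript is the starting point:

$$\Pr\nolimits_0[B\text{ has no zero in }[w,t]]=\tfrac2\pi\arcsin\sqrt{w/t}\le\sqrt{w/t},\tag{2}$$

$$\Pr\nolimits_y[B\text{ has no zero in }[0,t]]\le|y|/\sqrt t.\tag{3}$$

We also use the Komlós–Major–Tusnády theorem [16]. A sum $\Sigma$ of $N$ independent copies of $d_1(+1)$ can be coupled with $Z\sim\mathcal N(0,N)$ so that, for a constant $\kappa$ depending only on $\mathcal B$ and all $x>0$,

$$\Pr[\,|\Sigma-Z|>\kappa\log N+x\,]\le\kappa e^{-x/\kappa}.\tag{4}$$

The next lemma says that a zero of $B$ is quickly followed by many further chances to succeed at a trial.

**Lemma 1.** *Let $z_0$ be a finite stopping time with $B_{z_0}=0$, and let $z_{i+1}$ be the first zero at or after $z_i+\theta$. Suppose that events $E_i\in\mathcal F_{z_i+\theta}$ satisfy $\Pr[E_i\mid\mathcal F_{z_i}]\ge\alpha$. Then, for $\rho>0$ and an integer $\lambda\ge1$, at least $\lambda$ of the events $E_i$ with $z_i+\theta\le z_0+\rho$ occur, except with probability*

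$$\frac{2\lambda}{\alpha}\sqrt{\theta/\rho}.$$

*Proof.* Let $N$ be the number of trials up to and including the $\lambda$-th success. Then $\mathbb EN\le\lambda/\alpha$ and $\{N>i\}\in\mathcal F_{z_i}$. By the strong Markov property and (2),

$$\mathbb E[\min(z_{i+1}-z_i,\rho)\mid\mathcal F_{z_i}]\le\int_0^\rho\sqrt{\theta/t}\,dt=2\sqrt{\theta\rho}.$$

So $\sum_{i<N}\min(z_{i+1}-z_i,\rho)$ has expectation at most $2\lambda\sqrt{\theta\rho}/\alpha$. If the conclusion fails, then $z_N-z_0>\rho$, and this sum is at least $\rho$. Markov's inequality completes the proof. ∎

In our applications, trials make sense only up to a fixed deadline, and we use the conclusion only when $z_0+\rho$ is at most that deadline. Trials with $z_i+\theta$ beyond the deadline are declared successful. They are never counted.

## 3 Representing Cascades by Feed-Forward Arbiter PUFs

### 3.1 Why a Cipher Cannot Be Wired In

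One might try to simulate logic gates and then evaluate a standard cipher. Random delays rule out even a single prescribed AND gate.

**Proposition 1.** *Let $\mathcal B$ be continuous and $\gamma=0$. Fix a wiring and a function $F$ of its challenge. Suppose that for every challenge the response equals the value of $F$ with probability greater than $1/2$ over the delays. Then $F$ is affine over $\mathbb F_2$.*

*Proof.* Fix a challenge, and put $p_i=b_1\cdots b_i$ and $V_i=p_i\Delta_i$. By (1), $V_i=V_{i-1}+p_id_i(b_i)$. Both $p_i$ and $b_i$ are determined before stage $i$. Hence $V$ is a random walk whose law does not depend on the challenge.

An arbiter after stage $i$ outputs $p_i\operatorname{sgn}V_i$. By induction, the response is $\chi\cdot\prod_{i\in U}\operatorname{sgn}V_i$, where the set $U$ and the product $\chi$ of challenge bits are fixed by the wiring. The probability that the response equals $\chi$ is therefore the same for all challenges. This forces $F=\chi$ or $F=-\chi$. ∎

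This is why we use the cascade, whose only nonlinear components are random tables.

### 3.2 Instructions Made of Stages

Let $q\ge\max(4k^2,\gamma)$ be a sufficiently large power of two. Implied constants depend only on $\mathcal B$ and $\gamma$. We use the following parameters, which we have not optimized.

| Parameter | Role |
|---|---|
| $\tau=q^{-32}$ | duration of a cell |
| $a=q^{-26}$ | a probing phase lasts $a^2$ |
| $K=q^{114}/64$ | reads per probing phase |
| $\sigma=q^{-140}$ | size of a lookup signal |
| $h=q^{-210}$ | time between folds |
| $D=2q^{-106}$ | bound on the accumulated trace |
| $\delta=q^{-148}$ | size of an erased trace |
| $\eta=q^{-360}$ | error per instruction |
| $L=q^{366}$ | scale of the delay difference |

We regard $X=\Delta/L$ as a real register and arbiter outputs as bits. Each instruction below is a piece of the chain with an *ideal effect* on $X$.

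- **Start.** One stage is driven by $c[0]$, and an arbiter after it drives the next $q^4$ stages. Then come a Fold (see below) and an arbiter called *one*. Ideally $X=0$ and *one* $=+1$.
- **Wait$(v)$.** A run of $vL^2$ stages is driven by *one*. Ideally $X\mapsto X+\xi$, where $\xi\sim\mathcal N(0,v)$ is a constant of the chip.
- **Push$(\chi,v)$**, where $\chi$ is a product of at most five earlier bits. There is one stage for each factor, then a run as in Wait$(v)$, then again one stage for each factor. Ideally $X\mapsto X+\chi\xi$.
- **Fold.** An arbiter drives the next stage. Ideally $X\mapsto|X|$.
- **Load$(i)$.** A stage driven by $c[i]$ is followed by a Fold, whose arbiter serves from then on as a copy of $c[i]$. Ideally $X\mapsto|X|$.
- **Read$(r)$.** Two stages are driven by the bit $r$. A new arbiter between them then takes over the name $r$. Ideally $X$ is unchanged.
- **Output$(r)$.** A stage driven by $r$ is followed by the final arbiter.

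Using (4), couple the sum $\Sigma$ of the $d_i(+1)$ in each run with $L\xi$, independently for different runs. For $b=\pm1$, let $Z_b$ be the contribution of the $q^4$ stages in Start when they are driven by $b$. Consider two conditions.

- **(A1)** $|Z_{+1}|>4q$ and $|Z_{-1}|>4q$.
- **(A2)** Every run has $|\Sigma-L\xi|\le q$, and every stage has $|d_i(\pm1)|\le q$.

Each $Z_b$ is distributed as a sum of $q^4$ independent copies of $d_1(+1)$. By the Berry–Esseen theorem, (A1) fails with probability $O(1/q)$. Since $n$ will be polynomial in $q$, (A2) fails with probability $2^{-\Omega(q)}$.

**Lemma 2.** *Assume (A1) and (A2). Then the following hold, however the metastable arbiters behave.*

1. *The arbiter "one" outputs $+1$, and each instruction other than Output has its ideal effect up to an additive error of at most $\eta$.*
2. *If $X>\eta$ before Load$(i)$ or Output$(r)$, the new arbiter outputs $c[i]$ or $r$, respectively.*
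3. *If $|X|>\eta$ before Read$(r)$, the new arbiter outputs $r\operatorname{sgn}X$.*

*Proof.* Note that $\eta L=q^6$. Before the Fold in Start, $\Delta=d_1(c[0])+Z_b$, so $3q<|\Delta|\le q^5+q$. After it, $2q<\Delta\le q^5+2q$. This proves the claims about Start.

If an arbiter sees $\Delta$ and outputs $b$, then $b\Delta$ is within $2\gamma$ of $|\Delta|$, even if the arbiter is metastable. By (1), the errors of Wait, Push, Fold, Load and Read in $\Delta$ are thus at most $q$, $11q$, $3q$, $4q$ and $2q$, respectively.

In parts 2 and 3, the arbiter sees $c[i]\Delta$ or $r\Delta$ up to an error $q$, where $|\Delta|>q^6>q+\gamma$. ∎

### 3.3 Building the Wiring

Table 1 gives the wiring. For $u\in\{\pm1\}^5$ and $S\subseteq[5]$, we write $\chi_S(u)=\prod_{j\in S}u_j$. Assignments only rename arbiters and need no hardware.

```
Start; Wait(1); Fold; Load(1); ...; Load(k)
s := (one, ..., one)                                 (4k bits)
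for p = 1, ..., q:                                   (round p)
    i := 1 + (p mod k);   s' := s
    repeat 1/τ times, with the type (j,l)
    running cyclically through [k] × [4k]:           (a cell)
        u := (c[i], block j of s)                    (5 bits)
        repeat (τ − a²)/h times: Wait(h); Fold       (erasing)
        for each S ⊆ [5]: Push(χ_S(u), σ²/32)        (lookup)
        repeat K times: Wait(a²/K); Read(s'[l])      (probing)
    s := s'
Fold; Output(s[1])
```

*Table 1: The wiring.*

All repetition counts and run lengths are integers, and $K$ is even. There are $q^{33}$ cells, at most $q^{212}$ instructions, and $n\le q^{734}$ stages. The overlap is at most $9k+2$, counting the copies of $c$, the vectors $s$ and $s'$, the arbiter *one*, and one temporary bit.

The lookup in a cell ideally adds to $X$ the value

$$g(u)=\sum_{S\subseteq[5]}\chi_S(u)\,\xi_S .$$

The characters $\chi_S$ are orthogonal, so the 32 values $g(u)$ are independent $\mathcal N(0,\sigma^2)$ variables. Different cells have independent functions $g$.

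## 4 Pseudorandomness of Feed-Forward Arbiter PUFs

**Theorem 1.** *Fix $\mathcal B$ and $\gamma$ as in Section 2.1. For every $k$ and $0<\varepsilon<1/2$, there is $q=O(k^4/\varepsilon^2)$ for which the wiring of Table 1 has the following property. There is an event Good of probability at least $1-\varepsilon$ on which the chip reliably computes a function $f$. Conditioned on Good, the law of $f$ is within statistical distance $2^{-k}$ of a mixture of cascades of length at most $q$.*

The event Good depends on the delays and on auxiliary randomness used only in the analysis.

**Theorem 2.** *Let $\varepsilon=1/\mathrm{poly}(k)$, so that $n=\mathrm{poly}(k)$. Under the LPN assumption, the function $f$ of Theorem 1, conditioned on Good, is pseudorandom.*

Sections 4.1 and 4.2 prove Theorem 1, and Section 4.3 proves Theorem 2.

### 4.1 The Reference Path

Let a clock advance by $v$ at each Wait$(v)$ and stand still otherwise. Round $p$ then occupies the time interval $[p,p+1]$. Let $Y$ follow the ideal effects of all instructions, with the Pushes omitted. Thus $Y$ does not depend on the challenge.

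We realize $Y$ by a Brownian motion $B$ started at zero. Keep a sign $o$, initially $+1$, and set $o=\operatorname{sgn}B_t$ at each Fold or Load that occurs at a time $t>0$. For a Wait from $t$ to $t+v$, take $\xi=o\,(B_{t+v}-B_t)$. These variables are independent and have the required laws, and

$$Y_t=o\,B_t$$

holds between instructions. Draw the functions $g$ independently of $B$. Draw the direct delays of each run from its coupling, given $\xi$, and draw all other delays independently. The chip then has the correct distribution.

A round $p$ is *live* if $B$ has a zero in $[p,p+1-q^{-2}]$. It is *dead* if $|B|>2D$ throughout $[p,p+1]$.

Consider a cell that starts at time $t_0$. Its erasing ends at $t_*=t_0+\tau-a^2$, and its reads occur at $t_i=t_*+ia^2/K$ for $i\in[K]$. We call the cell

- *far* if $|B_{t_i}|>2D$ for all $i\in[K]$;
- *clean* if its ideal erasing maps $[Y_{t_0}-D,Y_{t_0}+D]$ to an interval of length at most $\delta$;
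- *productive* if exactly one $i\in[K]$ has $|B_{t_i}|\le2\sigma$, and this $i$ has $|B_{t_i}|\le\sigma$.

All these properties depend only on $B$.

**Lemma 3.** *With probability $1-O(k^2/\sqrt q)$, the following hold.*

- **(A3)** *$|B_1|>2D$, $|B_{q+1}|>2D$, and every round is live or dead.*
- **(A4)** *Every challenge index in $[k]$ is used by a live round.*
- **(A5)** *Every cell is far or clean.*
- **(A6)** *Every live round has at least $q$ productive cells of each type.*

*Proof.* We repeatedly use that $B_t$ has density at most one for $t\ge1$.

*(A3).* The first two inequalities fail with probability $O(D)$. Fix a round $p$. Let $z$ be the first zero at or after $p$, and let $z'$ be the first time at or after $p$ with $|B|\le2D$. If the round is neither live nor dead, then $z>p+1-q^{-2}$ and $z'\le p+1$. Hence

$$z-z'>q^{-2}\qquad\text{or}\qquad|z-(p+1)|\le q^{-2}.$$

The first event has probability at most $2Dq$ by (3). By (2), $z$ has density $\sqrt p/(\pi t\sqrt{t-p})$, which is at most one for $t\ge p+1/2$. So the second event has probability at most $2q^{-2}$. Summing over rounds gives $O(1/q)$.

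*(A4).* Fix an index. Apply Lemma 1 with $z_0=0$, $\theta=k+1$, $\rho=q$ and $\lambda=1$. Given a zero $z$, let $p\ge z$ be the first round that uses the index. Then $p-z\le k$. The trial succeeds if $B$ has a zero in $[p,p+1/2]$, which makes round $p$ live. By (2), this has conditional probability $\Omega(1/\sqrt k)$. The failure probability is therefore $O(k/\sqrt q)$ for each of the $k$ indices.

*(A5).* Fix a cell and put $t'=t_*-a^2$. We have $2D\le qa/2$. So if the cell is neither far nor clean, one of the following occurs:

1. During probing, $B$ moves more than $qa/2$ away from $B_{t_*}$.
2. $|B_{t_*}|\le qa$, and $B$ has no zero in $[t_0,t']$.
3. $B$ has a zero in $[t_0,t']$, and the cell is not clean.

Event 1 has probability at most $4e^{-q^2/8}$, by the reflection principle.

For event 2, note that Brownian motion killed at zero has a symmetric transition density. Since $B_{t_0}$ has density at most one, (3) shows that the density of $B_{t'}$ at $y$, restricted to paths with no zero in $[t_0,t']$, is at most

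$$|y|/\sqrt{t'-t_0}\le2|y|/\sqrt\tau.$$

With $Z$ standard normal, event 2 thus has probability at most

$$\frac2{\sqrt\tau}\,\mathbb E\int_{|y+aZ|\le qa}|y|\,dy\le\frac{8q^2a^2}{\sqrt\tau}=8q^{-34}.$$

For event 3, let $J_t$ be the image of $[Y_{t_0}-D,Y_{t_0}+D]$ at a grid time $t\in\{t_0,t_0+h,\dots,t_*\}$, after any erasing Fold at that time. This interval contains $Y_t$. Its length never increases, and is at most $2D\le\sqrt h$.

Apply Lemma 1 from the first zero at or after $t_0$, with $\theta=2h$, $\rho=a^2$ and $\lambda=q$. Given a zero $z$, let $t\ge z$ be the next grid time. The trial succeeds if

$$|J_t|\le\delta\qquad\text{or}\qquad|J_{t+h}|\le\tfrac23|J_t|.$$

With conditional probability at least $1/2$, we have $|B_t|\le\sqrt h$, and hence $J_t\subseteq[-2\sqrt h,2\sqrt h]$. The next increment $\xi\sim\mathcal N(0,h)$ is independent of $\mathcal F_t$. If $|J_t|>\delta$, then $-\xi$ lies in the middle third of $J_t$ with probability $\Omega(\delta/\sqrt h)$. In that case the next Fold multiplies the length by at most $2/3$. So we may take $\alpha=\Omega(\delta/\sqrt h)$.

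Different trials use different steps, and $2D(2/3)^q\le\delta$. Hence $q$ successes make the cell clean, and event 3 has probability

$$O\!\left(\frac{qh}{\delta a}\right)=O(q^{-35}).$$

Summing the three bounds over the $q^{33}$ cells gives $O(1/q)$.

*(A6).* Fix a round $p$ and a type. Apply Lemma 1 from the first zero at or after $p$, with $\theta=2q\tau$, $\rho=q^{-2}$ and $\lambda=q$. Given a zero $z$, take the first cell of this type that starts at or after $z$. There are $4k^2\le q$ types, so this cell ends by time $z+\theta$. The trial succeeds if the cell is productive.

Put $w=t_1-z$. Then $a^2\le w\le\theta$, and $t_i-z\in[w,2w]$ for all $i\in[K]$. Conditionally on $\mathcal F_z$, bounds on Gaussian densities give

$$\Pr[|B_{t_i}|\le\sigma]\ge\frac{\sigma}{3\sqrt w},\qquad
\Pr\big[|B_{t_i}|\le2\sigma,\ |B_{t_{i'}}|\le2\sigma\big]\le\frac{8\sigma^2\sqrt K}{\pi a\sqrt{w\,|i-i'|}}\quad(i\ne i').$$

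The sum of $|i-i'|^{-1/2}$ over ordered pairs is at most $4K^{3/2}$. Since $K\sigma=a/64$, the cell is productive with probability at least

$$\frac{K\sigma}{\sqrt w}\left(\frac13-\frac{32K\sigma}{\pi a}\right)\ge\frac{K\sigma}{6\sqrt w}\ge\frac{a}{384\sqrt\theta}.$$

Different trials use different cells. So the round is live and has fewer than $q$ productive cells of this type with probability $O(q^2\theta/a)=O(q^{-3})$. There are at most $q^2$ pairs of a round and a type, which gives $O(1/q)$ in total. ∎

### 4.2 What a Good Chip Computes

We need one more condition.

- **(A7)** In every cell, $|g(u)|\le q\sigma$ and $|Y_{t_i}+g(u)|>3\delta$ for all $u\in\{\pm1\}^5$ and $i\in[K]$.

The second inequality can fail only if $B_{t_i}$ is within $3\delta$ of $\pm g(u)$. Since $g$ is independent of $B$, (A7) fails with probability at most

$$32q^{33}\big(2e^{-q^2/2}+12K\delta\big)=O(1/q).$$

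Let Good be the conjunction of (A1)–(A7). It fails with probability $O(k^2/\sqrt q)$, which is at most $\varepsilon$ for a suitable $q=O(k^4/\varepsilon^2)$.

For each cell, define

$$\phi(y)=\prod_{i=1}^K\operatorname{sgn}(Y_{t_i}+y).$$

**Lemma 4.** *On Good, the following hold for every challenge and every behavior of the metastable arbiters. Each Load$(i)$ returns $c[i]$, and Output returns $s[1]$. A cell of type $(j,l)$ multiplies $s'[l]$ by $\phi(g(u))$. In a dead round, this factor is $+1$.*

*Proof.* The errors of all instructions sum to at most $q^{212}\eta=\delta$. Translations and the absolute value do not increase distances, and each lookup ideally moves $X$ by at most $q\sigma$. So between instructions, except inside a lookup,

$$|X-Y|\le q^{33}\cdot q\sigma+\delta\le D.\tag{5}$$

By (A3), $X>D>\eta$ before each Load and before Output. Lemma 2 gives the first claim.

We next show that at the $i$-th read of any cell,

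$$|X|>\eta\qquad\text{and}\qquad\operatorname{sgn}X=\operatorname{sgn}(Y_{t_i}+g(u)).\tag{6}$$

In a far cell, $|Y_{t_i}|>2D$. Then (6) follows from (5) and $|g(u)|\le D$, and both signs equal $\operatorname{sgn}Y_{t_i}$.

Otherwise the cell is clean, by (A5). By (5), $X$ starts the cell within $D$ of $Y$. Its error-free continuation is therefore within $\delta$ of $Y$ after erasing. Adding the lookup and all errors gives $|X-Y_{t_i}-g(u)|\le2\delta$. Now (A7) yields (6).

By Lemma 2 and (6), the cell multiplies $s'[l]$ by $\phi(g(u))$. In a dead round every cell is far, and $Y$ keeps its sign during probing. Since $K$ is even, the factor is $+1$. ∎

*Proof of Theorem 1.* For each live round $p$ and each $j\in[k]$, define a table $T_{p,j}:\{0,1\}^5\to\{0,1\}^{4k}$. Bit $l$ of $T_{p,j}(u)$ is the product of $\phi(g(u))$ over all cells of type $(j,l)$ in round $p$. By Lemma 4, dead rounds leave $s$ unchanged, and a live round with challenge index $i$ performs

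$$s\ \mapsto\ s\oplus\bigoplus_{j=1}^kT_{p,j}\big(c[i],s^{(j)}\big).\tag{7}$$

The tables are constants of the chip. Hence the chip reliably computes a function $f$.

It remains to find the law of the tables. Fix a path $B$ satisfying (A3)–(A6), and condition on (A7). This restricts each value $g(u)$ separately to a set determined by $B$. So these values remain independent, across all cells and all $u$.

In a productive cell, the permitted set contains both $[1.1\sigma,1.9\sigma]$ and $[-1.9\sigma,-1.1\sigma]$. The function $\phi$ is constant on each of these intervals and takes opposite values on them. Each interval has Gaussian probability greater than $1/10$, and the conditioning can only increase this. Therefore

$$|\mathbb E\,\phi(g(u))|\le4/5.$$

Different table bits depend on disjoint sets of values $g(u)$, so they are independent. By (A6), each has bias at most $(4/5)^q$. There are at most $32q^2$ such bits. The tables are thus jointly within distance $32q^2(4/5)^q$ of uniform.

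For uniform tables, (7) is a step of a cascade. Indeed, let $\iota_j(x)\in\{0,1\}^{4k}$ have $x$ in block $j$ and zeros elsewhere, and put

$$H_j(x)=\big(T_{p,j}(0,x)\oplus\iota_j(x),\ T_{p,j}(1,x)\oplus\iota_j(x)\big).$$

Then $H$ is uniform and (7) reads $s\mapsto G_H^{c[i]}(s)$. The initial state is $0$, and by (A4) the live rounds use every index.

Condition (A1) is independent of $B$ and the functions $g$. The other conditions together have probability at least $1/2$, so conditioning also on (A2) changes the distribution by $2^{-\Omega(q)}$. Averaging over $B$ gives a mixture of cascades, up to distance $2^{-\Omega(q)}\le2^{-k}$. ∎

### 4.3 Reduction from LPN

The next lemma uses the search-to-decision technique of [4, 15]. Other reductions between LPN and its regular variant appear in [17].

We use the Goldreich–Levin theorem [13] in the following form. Suppose that a polynomial-size circuit, given side information about $e$ and a uniform vector $r$, predicts $\langle r,e\rangle$ with non-negligible advantage. Then a polynomial-size circuit recovers $e$ from the side information with non-negligible probability.

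**Lemma 5.** *Under the LPN assumption, for uniform $H$ and $s$, the pair $(H,G_H(s))$ is computationally indistinguishable from uniform.*

*Proof.* Suppose that some distinguisher has non-negligible advantage. Divide the LPN noise $e$ into $k$ blocks of 15 bits. Let $e'$ be $e$ conditioned on every block having weight at most one. For large $k$, this condition has probability at least $(1-105/k)^k=\Omega(1)$. Let $A\in\mathbb F_2^{8k\times15k}$ be uniform.

*Step 1: distinguishing $(A,Ae')$ from uniform.* Given $(A,y)$, label the 15 columns in block $j$ as $A_j(x)$, for nonzero $x\in\{0,1\}^4$, and put $A_j(0)=0$. Choose uniform $v_j\in\{0,1\}^4$ and $m_j\in\{0,1\}^{8k}$, and set

$$H_j(v_j\oplus x)=m_j\oplus A_j(x),\qquad y'=y\oplus\bigoplus_jm_j.$$

Then $H$ is uniform and independent of the $v_j$ and $e'$. If $y=Ae'$, block $j$ of $e'$ selects a label $x_j$, with $x_j=0$ for an empty block. So $y'=G_H(s)$ with $s^{(j)}=v_j\oplus x_j$, and this $s$ is uniform and independent of $H$. If $y$ is uniform, so is $(H,y')$. The advantage is preserved.

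*Step 2: recovering $e'$.* Given $(A,Ae')$ and $r$, choose a uniform bit $b$ and a uniform $z\in\mathbb F_2^{8k}$. Run the distinguisher of Step 1 on

$$(A+zr^{\mathsf T},\ Ae'+bz).$$

If $b=\langle r,e'\rangle$, this pair is distributed as $(A,Ae')$. Otherwise it is uniform. So we can predict $\langle r,e'\rangle$ with non-negligible advantage, and the Goldreich–Levin theorem recovers $e'$. The conditioning has constant probability, so the same circuit recovers $e$ from $(A,Ae)$ with non-negligible probability.

*Step 3: solving LPN.* Given $(C,Cx+e)$, draw the $8k$ rows of $A$ independently and uniformly from the left kernel of $C$. Except with probability $O(2^{-k})$, both $A$ and $C$ have full rank. By symmetry, $A$ is then uniform among matrices of full rank, and hence $O(2^{-k})$-close to uniform. Since $A(Cx+e)=Ae$, Step 2 recovers $e$ with non-negligible probability. Linear algebra then gives $x$, contradicting the assumption. ∎

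*Proof of Theorem 2.* By Theorem 1 and averaging, it suffices to treat one cascade of length $R\le q$. We follow the hybrid argument of [12].

In hybrid $r$, replace $s_r$ by a uniformly random function of $(c[i_1],\dots,c[i_r])$, and keep the later steps. Hybrid 1 is the cascade itself, because $G_{H^1}(0)$ is uniform. Hybrid $R$ is a uniformly random function of $c$.

Suppose that a distinguisher makes $Q$ queries and has advantage $\beta$. Then it separates some hybrids $r-1$ and $r$ with advantage at least $\beta/R$. Take $H$ and $Q$ strings that are either outputs of $G_H$ on independent seeds or uniform. Assign a fresh string to each new value of $(c[i_1],\dots,c[i_{r-1}])$ that is queried, and use its half $c[i_r]$ as $s_r$. The two cases produce hybrids $r-1$ and $r$, respectively, even if $i_r$ repeats an earlier index.

Since $H$ is given, a further hybrid argument reduces the $Q$ strings to one. We obtain a distinguisher for $(H,G_H(s))$ with advantage $\beta/(RQ)$ and polynomial overhead. By Lemma 5, $\beta$ is negligible. ∎

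### 4.4 Consequences for PAC Learning

Consider integer delays with $|\Delta_i|\le M$, and exact arbiters with a fixed rule for ties. The construction of [9] then extends to a DFA with $O(nM2^W)$ states. A state records the position, the delay difference and the pending arbiter outputs. Using membership queries, Angluin's algorithm PAC learns this DFA in time $\mathrm{poly}(n,M,2^W)$, for fixed accuracy and confidence. So the claim of [9] holds in this setting when $W=O(\log n)$.

**Corollary 1.** *Consider the wirings of Theorem 2.*

1. *Assume LPN, and let $P$ be a polynomial. For large $k$, a polynomial-time learner with chosen challenges outputs a circuit of accuracy at least $1/2+1/P(k)$ on uniform challenges with probability less than $\varepsilon+1/P(k)$. The probability is over the chip and the learner.*
2. *Assume that, for some $\mu>0$ and all large $k$, circuits of size $2^{\mu k}$ distinguish $(H,G_H(s))$ from uniform with advantage at most $2^{-\mu k}$. Then no algorithm PAC learns feed-forward arbiter PUFs with integer delays in time $2^{o(W)}\mathrm{poly}(n,M)$, even with membership queries.*

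*Proof.* We use the usual conversion of a learner into a distinguisher [23]. A learner that violates part 1 succeeds with probability at least $1/P$ conditioned on Good. Run it, test its output on $kP^2$ random challenges, and accept if the agreement is at least $1/2+1/(2P)$. By Hoeffding's inequality, a successful output passes with probability $1-2^{-\Omega(k)}$. For a uniformly random function, the test points are new and distinct except with probability $2^{-\Omega(k)}$, so the test accepts with probability $2^{-\Omega(k)}$. This contradicts Theorem 2.

For part 2, take $\varepsilon=1/4$ and delays uniform in $\{0,1\}$. Then $M\le n=\mathrm{poly}(k)$ and $W\le9k+2$. The supposed learner, run with accuracy and confidence $3/4$, gives a distinguisher of size $2^{o(k)}$ and constant advantage. The proof of Theorem 2 turns this into a distinguisher for $G_H$ of size $2^{o(k)}$ and advantage $2^{-o(k)}$, a contradiction. ∎

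The assumption in part 2 is the exponential hardness of regular syndrome decoding at constant rate and constant relative weight. See [6] for cryptanalysis of regular syndrome decoding.

## 5 Practical Considerations

The wiring is far too long to build, since $n$ is of order $q^{733}$. The theorems therefore do not support the short feed-forward PUFs attacked in [22, 24]. They show that, under LPN, no efficient attack works on all wirings, even for typical chips.

The model has further limits. It requires a large fan-out, especially for the arbiter *one*. It assumes that each arbiter settles before the race reaches the stages it drives. As in [9], the source of unreliability is the finite precision of the arbiters. An extra disturbance of at most $1/n$ per stage is harmless, because it changes the bounds in the proof of Lemma 2 by at most one. Jitter that is a constant fraction of the manufacturing variation is not covered, and neither are physical side channels. Within the model, repeating a challenge on a good chip reveals nothing new.

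Earlier guarantees are of a different kind. Controlled PUFs [10], the LPN-based PUF of Herder et al. [14] and the lattice PUF [25] contain digital cryptographic logic. The analysis of the interpose PUF [20] rests on the hardness of modeling XOR arbiter PUFs. Fei et al. [7] estimate an attacker's advantage numerically for several architectures, including feed-forward PUFs. In our construction the race itself evaluates the pseudorandom function.

The cryptographic ingredients are due to the authors cited in Sections 2.2 and 4.3. The contraction of intervals under random folding is also known [1, 21]. What is new is the realization of a cascade by a single chain with uncontrolled delays. The key step is that each round acts either completely or not at all, simultaneously for all challenges.

## 6 Conclusion

In the additive delay model with unbounded fan-out, there is an explicit feed-forward wiring of polynomial length for which most chips reliably compute a cascade of nearly uniform tables. Under low-noise LPN, this function is pseudorandom and cannot be learned in polynomial time. Finite precision and bounded delays therefore do not by themselves make an arbiter chain learnable. It remains open whether comparable security is possible with short chains, or with constant relative jitter.
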